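# Integrality Gap 1+ε for Unsplittable Flow on a Path in Polylogarithmically Many Lasserre Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Unsplittable Flow Problem on a Path* (UFPP), $n$ tasks compete for the edge capacities of a path, and one seeks a feasible subset of maximum profit. The natural LP has integrality gap $\Omega(n)$. Anagnostopoulos et al. [IPCO 2013] reached a gap of $7+\varepsilon$ by embedding problem-specific dynamic programs into it. We prove that a generic method gets arbitrarily close to the optimum: $(\log n/\varepsilon)^{O(1)}$ rounds of the Lasserre hierarchy, applied to the natural LP, reduce the gap to $1+\varepsilon$. Profits, demands and capacities are arbitrary.

The proof embeds the guessing step of a divide-and-conquer algorithm into the hierarchy. It also gives a gap of $1+\varepsilon$, after polylogarithmically many rounds, for maximum weight independent set in graphs that exclude a fixed induced minor. These include the intersection graphs of rectangles and of arbitrary curves in the plane. For every such class we obtain a randomized quasi-polynomial time approximation scheme whose only input is the weighted graph.

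## 1 Introduction

An instance of the *Unsplittable Flow Problem on a Path* (UFPP) consists of a path with edge set $E$, capacities $u_e\ge0$, and tasks $1,\dots,n$. Task $i$ has a nonempty subpath $T_i\subseteq E$, a demand $d_i>0$ and a weight (or profit) $w_i\ge0$. Let $\mathcal T_e$ be the set of tasks that use $e$. For a set $S$ of tasks write $w(S)=\sum_{i\in S}w_i$ and $d(S,e)=\sum_{i\in S\cap\mathcal T_e}d_i$. We call $S$ *feasible* if $d(S,e)\le u_e$ for all $e$, and we look for a feasible set of maximum weight OPT.

The problem models a resource whose supply varies over time, and on one edge it is the knapsack problem. Its natural relaxation is

$$\mathrm{LP}_{\mathrm{UFPP}}=\Big\{\max\sum_i w_ix_i\ :\ \sum_{i\in\mathcal T_e}d_ix_i\le u_e\ \ \forall e\in E;\ \ 0\le x\le1\Big\},$$

whose integrality gap is $\Omega(n)$ [9].

Anagnostopoulos, Grandoni, Leonardi and Wiese [2] wanted relaxations strong enough to make generic optimization methods effective for UFPP. For unit weights they obtained a constant gap by adding clique constraints for certain rectangles. For general weights they obtained $7+\varepsilon$ by embedding the dynamic programs of [8] into the LP. In both cases the modeller has to discover the structure of the problem and write it into the formulation. We ask whether a generic method can find this structure from the capacity constraints alone.

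### 1.1 Our Contribution

*Weighted UFPP.* We show that $(\log n/\varepsilon)^{O(1)}$ rounds of the Lasserre hierarchy reduce the gap of $\mathrm{LP}_{\mathrm{UFPP}}$ to $1+\varepsilon$ (see Section 3). No variables or constraints are added beforehand, and the objective is not turned into a constraint. The number of rounds does not depend on the numbers in the input. In contrast, $t$ rounds of the Sherali–Adams hierarchy leave a gap of $\Omega(n/t)$ [10].

This result concerns the strength of a relaxation, and it does not improve the running time of the known PTAS [14]. We leave open whether a number of rounds depending only on $\varepsilon$ suffices.

*Independent sets.* The second problem studied in [2] is independent set of rectangles. Our method gives gap $1+\varepsilon$ for its weighted version, again after $(\log n/\varepsilon)^{O(1)}$ rounds and starting from the edge constraints only. In fact this holds for every graph class that excludes a fixed induced minor (see Section 4). The proof yields a randomized quasi-polynomial time approximation scheme (QPTAS) for each such class. We are not aware of an earlier QPTAS in this generality, or for intersection graphs of curves given without a drawing.

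*Embedding guesses.* A divide-and-conquer algorithm typically guesses a few items of the optimum and uses them to split the instance. To imitate this, we would like to condition a Lasserre solution on a random selected item. The probabilities must be normalized by an upper bound $W$ on the objective, and the outcome "no item" then corresponds to multiplying by $W-\sum_i w_ix_i$. The nonnegativity of this factor may itself need many rounds to certify. Using it repeatedly would therefore multiply the number of rounds.

We replace the factor by the square of a polynomial of logarithmic degree. The cost of a guess becomes additive, however many rounds the bound $W$ needs (see Section 2). Hence $W$ can be supplied by induction on the size of the instance.

### 1.2 Preliminaries and Related Work

Bansal et al. [4] gave a QPTAS for UFPP with quasi-polynomially bounded demands. Batra et al. [7] removed this assumption, and Grandoni, Mömke and Wiese [14] found a PTAS. We borrow two ideas from this line of work: describing tasks that share an edge by coarse load profiles [4], and discarding a few tasks of large demand to make room for much smaller ones [3].

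For one edge, Karlin, Mathieu and Nguyen [16] showed that $O(1/\varepsilon)$ Lasserre rounds give gap $1+\varepsilon$. This is the result closest to ours. Friggstad and Gao [13] showed that two rounds of a semidefinite hierarchy give a polylogarithmic gap, even on trees. The clique LP for rectangles was recently shown to have constant gap; see [23], which also reports an extension to weights by Gajjala, Raman and Ray. Embedding dynamic programs into LPs goes back to [21].

For independent set, QPTASs are known for explicitly given polygons [1] and for graphs without long induced paths [11]. Fox and Pach [12] used separators to obtain $n^\varepsilon$-approximations for curves with boundedly many pairwise crossings. For minor-free graphs, constantly many Sherali–Adams rounds give gap $1+\varepsilon$ [20]. Our entropy argument is a variant of correlation rounding [6, 22], and reweighting by squares is a central tool of [5].

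We now define the Lasserre hierarchy [18]. Consider a system of linear inequalities $g\ge0$ in binary variables $x_1,\dots,x_n$. All polynomials are reduced by $x_i^2=x_i$. We write $x_S=\prod_{i\in S}x_i$ and $w_A=\sum_{i\in A}w_ix_i$. A *solution of level $t$* is a linear functional $L$ on polynomials of degree at most $2t+2$ such that

$$L(1)=1,\qquad L(q^2)\ge0\ \text{ if }\deg q\le t+1,\qquad L(q^2g)\ge0\ \text{ if }\deg q\le t,$$

the last condition holding for every constraint $g$. Level $t$ *has gap at most $\alpha$* if $L(w_{[n]})\le\alpha\,\mathrm{OPT}$ for all such $L$ and all nonnegative weights.

A solution of level $t$ is also a solution of every lower level. If $\deg q\le r\le t$ and $L(q^2)>0$, then $L_q(f):=L(q^2f)/L(q^2)$ is a solution of level $t-r$, called a *reweighting* of $L$. A reweighting of a reweighting is again a reweighting. Item $i$ is *fixed* if $L(x_i)=1$. The following facts are standard.

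**Lemma 1.** *Let $L$ have level $t\ge1$.*

1. *$L(fq)^2\le L(f^2)L(q^2)$ if $\deg f,\deg q\le t+1$. In particular $0\le L(x_S)\le1$ for $|S|\le t+1$.*
2. *A fixed item remains fixed in every reweighting.*
3. *Let $\sum_i d_ix_i\le u$ be a constraint with $d\ge0$, let $F$ be a set of fixed items, and let $A\cap F=\emptyset$. Then $L$ is a solution of level $t$ for $\sum_{i\in A}d_ix_i\le u-\sum_{i\in F}d_i$. Moreover, $L(x_i)=0$ if $d_i>u$.*

*Proof.* Part 1 is the Cauchy–Schwarz inequality. Let $i$ be fixed and let $q=(1-x_i)x_S$ with $|S|\le t$. Since $L((1-x_i)^2)=0$ and $q^2=(1-x_i)q$, part 1 gives $L(q^2)=0$. It then gives $L(qx_{S'})=0$ for $|S'|\le t+1$. Thus $L(x_if)=L(f)$ whenever $\deg f\le2t+1$, which proves part 2. Together with $L(q^2x_j)=L((qx_j)^2)\ge0$ for $\deg q\le t$, it proves the first claim of part 3. Finally, $(u-d_i)L(x_i)=L(x_i^2(u-d_ix_i))\ge0$. ∎

## 2 Embedding Guesses into the Lasserre Hierarchy

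Fix a system, a level $t\ge1$, and nonnegative weights such that every solution $L$ of level $t$ satisfies $L(w_{[n]})\le1$. We call $p_i=w_iL(x_i)$ the *mass* of item $i$, and write $p(R)=\sum_{i\in R}p_i$.

We have $\sqrt{1-z}=1-\sum_{j\ge1}\kappa_jz^j$, where $\kappa_j>0$ and $\sum_j\kappa_j=1$. Let $s(z)$ be this series truncated at degree $r\ge1$. Comparing coefficients gives

$$s(z)^2+z=1+\rho(z),\qquad \rho(z)=\sum_{i,j\le r,\ i+j>r}\kappa_i\kappa_jz^{i+j}.$$

With $\ell=\frac12w_{[n]}$ this becomes

$$s(\ell)^2+\sum_i\frac{w_i}{2}x_i^2=1+\rho(\ell).\tag{1}$$

Let $L$ have level at least $t+2r$, and put $\theta=L(\rho(\ell))$. A *sampling step* returns a random reweighting of $L$. With probability $p_i/(2+2\theta)$ it *picks* item $i$ and returns $L_{x_i}$, in which $i$ is fixed. With probability $L(s(\ell)^2)/(1+\theta)$ it returns $L_{s(\ell)}$. By (1) these probabilities add up to one. The level drops by at most $r$.

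**Lemma 2.** *A sampling step picks $i$ with probability at least $p_i/4$. Let $g$ have degree at most two, and suppose that its value has modulus at most $B$ under every solution of level $t$. Then the result $L'$ of the step satisfies $|\mathbb E\,L'(g)-L(g)|\le2^{-r}B$.*

*Proof.* If $\deg q\le2r$ and $L(q^2)=0$, then $L(q^2f)=0$ for all $f$ of degree at most two, by Lemma 1. If $L(q^2)>0$, then $L_q$ has level at least $t$. Hence for $|S|\le2r$,

$$0\le L(x_S\ell)\le\tfrac12L(x_S),\qquad |L(x_Sg)|\le B\,L(x_S).$$

Every power of $\ell$ is a nonnegative combination of monomials. By induction, $0\le L(\ell^k)\le2^{-k}$ for $k\le2r$. Therefore $0\le\theta\le2^{-r-1}$, which gives the first claim. Also $|L(\rho(\ell)g)|\le\theta B$. By (1),

$$\mathbb E\,L'(g)=\frac{L(g)+L(\rho(\ell)g)}{1+\theta},$$

and this differs from $L(g)$ by at most $2\theta B$. ∎

The next theorem provides a solution that behaves as if a large random sample of the optimum had been guessed. The number $D$ of rounds that it uses does not depend on $t$.

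**Theorem 1. (Guessing)** *For $N\ge3$ and $0<\delta\le1/2$ there is an integer $D=(\log N/\delta)^{O(1)}$ with the following property. Consider a system in $n\le N$ variables, nonnegative weights, a level $t\ge1$, a number $W>0$, and a polynomial $f$ of degree at most two. Assume that every solution $L'$ of level $t$ satisfies*

$$L'(w_{[n]})\le W,\qquad -NW\le L'(f)\le W.$$

*Let $\mathcal R$ be a family of at most $N$ sets of items. Then every solution $L$ of level $t+D$ with $L(f)\ge0$ has a reweighting $L^*$ of level $t$ such that*

- *(a) $L^*(f)\ge L(f)-\delta W$;*
- *(b) $\sum_{i,j}w_iw_j\,|L^*(x_ix_j)-L^*(x_i)L^*(x_j)|\le\delta W^2$;*
- *(c) every $R\in\mathcal R$ with $L^*(w_R)\ge\delta W$ contains a fixed item.*

*Proof.* Scale the weights and $f$ so that $W=1$. Put

$$K=\Big\lceil\frac{8\ln(8N)}{\delta}\Big\rceil,\qquad \zeta=\frac{\delta}{64K},\qquad \lambda=\frac{\delta}{8\ln N},\qquad \xi=\frac{\lambda\zeta^2}{8}.$$

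Let $r$ be the least integer with $2N(K+1)2^{-r}\le\xi$, and let $D=\lceil1+2/\xi\rceil(K+2)r$.

For $p\ge0$ with $\sum_ip_i\le1$ define $\Phi(p)=\sum_i(p_i+1/N)\ln(p_i+1/N)$. Both $\Phi$ and its partial derivatives have modulus at most $2\ln N$. Its second derivative in a direction $z$ is $\sum_iz_i^2/(p_i+1/N)\ge\|z\|_1^2/2$, by Cauchy–Schwarz. Thus

$$\Phi(p')\ge\Phi(p)+\nabla\Phi(p)\cdot(p'-p)+\tfrac14\|p'-p\|_1^2.\tag{2}$$

For a solution $L'$ with mass vector $p'$ let $\Psi(L')=L'(f)+\lambda\Phi(p')$. Then $|\Psi(L')-L'(f)|\le\delta/4$.

Start from $L$. While some possible outcome of at most $K+1$ sampling steps increases $\Psi$ by more than $\xi$, move to that outcome. Since $\Psi$ starts at $-\delta/4$ or more and never exceeds $1+\delta/4$, there are at most $2/\xi$ moves. We reach a solution $L_0$ of level at least $t+(K+2)r$ with $\Psi(L_0)\ge\Psi(L)$.

Now perform $K+1$ random sampling steps from $L_0$. Let $L_k$ be the solution after $k$ steps, and let $p^k$ be its mass vector. Put $g=f+\lambda\sum_i\partial_i\Phi(p^0)\,w_ix_i$. By the choice of $L_0$ and (2), every outcome satisfies

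$$\xi\ \ge\ \Psi(L_k)-\Psi(L_0)\ \ge\ L_k(g)-L_0(g)+\frac\lambda4\|p^k-p^0\|_1^2.$$

Lemma 2 with $B=2N$ gives $\mathbb E\,L_k(g)\ge L_0(g)-\xi$. So the expectation of $\|p^k-p^0\|_1^2$ is at most $8\xi/\lambda=\zeta^2$, and for all $k\le K+1$,

$$\mathbb E\,\Psi(L_k)\ge\Psi(L_0)-\xi,\qquad \mathbb E\|p^k-p^0\|_1\le\zeta.\tag{3}$$

We show that $L^*=L_K$ has all three properties with positive probability.

(a) The nonnegative variable $\xi+\Psi(L_0)-\Psi(L_K)$ has mean at most $2\xi$. With probability at least $7/8$ it is at most $16\xi\le\delta/2$. In that case $L_K(f)\ge L(f)-\delta$.

(b) If step $K+1$ picks $i$, then

$$p_i^K\,\|p^{K+1}-p^K\|_1=\sum_jw_iw_j\,|L_K(x_ix_j)-L_K(x_i)L_K(x_j)|.$$

The right side vanishes if $p_i^K=0$. By Lemma 2 and (3), the sum in (b) has expectation at most $4\,\mathbb E\|p^{K+1}-p^K\|_1\le8\zeta$. It exceeds $\delta$ with probability at most $1/8$.

(c) By (3), with probability at least $15/16$ we have $\|p^k-p^0\|_1\le\delta/4$ for all $k\le K$. Then $p^K(R)\ge\delta$ implies $p^k(R)\ge\delta/2$ for all $k\le K$. For a given $R$, the probability that its mass stays at least $\delta/2$ while none of the first $K$ steps picks an item of $R$ is at most $(1-\delta/8)^K\le1/(8N)$. Take a union bound over $\mathcal R$.

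The failure probabilities add up to less than one. ∎

To apply the theorem we need $W=O(\mathrm{OPT})$. The next lemma allows us to assume this.

**Lemma 3.** *Consider a class of packing programs that is closed under deleting items, and let $1\le\alpha\le2$. Suppose that for all $n'\le n$ and $t\ge1$ the following holds: if level $t$ has gap at most $4$ on all programs of the class with at most $n'$ items, then level $t+\Delta$ has gap at most $\alpha$ on them. Then level $1+\lceil\log_2n\rceil\Delta$ has gap at most $\alpha$ on all programs of the class with at most $n$ items.*

*Proof.* Level 1 is exact for one item, by Lemma 1. Suppose that level $t$ has gap at most $\alpha$ for $2^j$ items. Split a program with at most $\min(2^{j+1},n)$ items arbitrarily into two parts of at most $2^j$ items. By Lemma 1 a solution of level $t$ restricts to each part, so its value is at most $2\alpha\,\mathrm{OPT}\le4\,\mathrm{OPT}$. Apply the hypothesis and continue by induction. ∎

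## 3 Integrality Gap 1+ε for Weighted UFPP

Fix $n\ge2$ and $0<\varepsilon\le1/2$. In view of Lemma 3, fix a level $t\ge1$ that has gap at most 4 on all instances with at most $n$ tasks. Until the proof of Theorem 2 we assume that all weights lie in $[\varepsilon/n,1]$. Our parameters are

$$h=\lfloor\log_2n\rfloor+1,\quad \gamma=\frac{\varepsilon}{160h},\quad \Lambda=3\Big\lceil1+\frac2\gamma\ln\frac{n^2}{\varepsilon}\Big\rceil,\quad \delta=\frac{\gamma^4}{4\Lambda^3},\quad \Gamma=\frac{16n^4\Lambda^3}{\gamma^3\varepsilon^2}.$$

Let $D$ be given by Theorem 1 for this $\delta$ and $N=h\Gamma$. Then $D=(\log n/\varepsilon)^{O(1)}$.

A *subinstance* $(A,E,u)$ consists of some of the tasks, some of the edges, and nonnegative capacities on these edges. Each task of $A$ must use one of them. After contracting the other edges, this is a UFPP instance. We regard its constraints as a system in all $n$ variables.

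### 3.1 Splitting a Subinstance

Fix a subinstance with $W:=4\,\mathrm{OPT}(A,E,u)>0$. List each set $A\cap\mathcal T_e$ by nonincreasing demand, breaking ties by index. There are at most $2n$ distinct nonempty lists. Let $\mathcal R$ consist of all sets of consecutive tasks in these lists, so $|\mathcal R|\le2n^3\le N$.

In this subsection $L^*$ is a solution of level at least $t$ for the subinstance. We assume that it satisfies (b) and (c) of Theorem 1, with the weights outside $A$ set to zero. Let $p$ be its mass vector and let $F\subseteq A$ be its set of fixed tasks. Then $p(A)\le W$. Since $\mathcal R$ contains the singletons, $p_i<\delta W$ for all $i\in A\setminus F$.

We first create slack by discarding some fixed tasks.

**Lemma 4.** *There is a set $Z\subseteq F$ with $w(Z)\le2\gamma W$ and the following property. Let $\sigma(e)$ be the largest demand in $Z\cap\mathcal T_e$, or $0$ if this set is empty. Then for each $e\in E$, the tasks of $(A\setminus F)\cap\mathcal T_e$ with demand greater than $\sigma(e)$ have total mass at most $\gamma W$.*

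*Proof.* Put each fixed task into $Z$ independently with probability $\gamma$. The weight bound fails with probability at most $1/2$. Except with probability $2ne^{-\gamma\Lambda}\le1/4$, every list with at least $\Lambda$ fixed tasks has one of its first $\Lambda$ fixed tasks in $Z$. Choose $Z$ with both properties.

The fixed tasks cut the list of $e$ into runs of non-fixed tasks. The tasks in question lie in at most $\Lambda$ of these runs. Each run has mass less than $\delta W$ by (c), and $\Lambda\delta\le\gamma$. ∎

We say that $i\in A\setminus F$ *sees* an edge $e\in E$ if $e\in T_i$ and $d_i>\sigma(e)/n$. The non-fixed tasks that use $e$ without seeing it have total demand at most $\sigma(e)$. They fit into the slack left by $Z$.

**Lemma 5.** *There are a partition of $A\setminus F$ into $A_0,A_1,A_2,A_3,C$, disjoint edge sets $E_1,E_2,E_3\subseteq E$, and at most three "cut edges", such that:*

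1. *the tasks of $A_0$ see no edge;*
2. *for $j=1,2,3$ we have $|A_j|\le|A|/2$, and each task of $A_j$ sees some edge of $E_j$ and no edge outside $E_j$;*
3. *each task of $C$ sees a cut edge.*

*Proof.* Let $A_0$ be the set of non-fixed tasks that see no edge, and let $U$ be the set of the other non-fixed tasks. Assume $U\ne\emptyset$. Number the edges $1,\dots,m$, and add unused dummy edges $0$ and $m+1$ with $\sigma=0$.

Call a pair $a<b$ *good* if $\sigma(e)\ge\max(\sigma(a),\sigma(b))$ for all $a<e<b$. The pair $(0,m+1)$ is good. Choose a good pair with $b-a$ minimal such that more than half of the tasks of $U$ lie strictly between $a$ and $b$. Let $c$ minimize $\sigma$ strictly between $a$ and $b$.

The cut edges are the real edges among $a,b,c$, and $C$ is the set of tasks that see one of them. Let $E_1=(a,c)$, $E_2=(c,b)$ and $E_3=E\setminus[a,b]$. For $j=1,2$, let $A_j$ consist of the tasks of $U$ that lie in $E_j$. The pairs $(a,c)$ and $(c,b)$ are good, so $|A_1|,|A_2|\le|U|/2$. Let $A_3$ be the rest of $U$.

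A task of $U$ that lies in $(a,b)$ and uses $c$ also sees $c$. Hence no task of $A_3$ lies in $(a,b)$, and $|A_3|<|U|/2$. If a task of $A_3$ saw an edge of $(a,b)$, it would use $a$ or $b$. It would then see that edge, since the pair is good, contrary to the definition of $A_3$. ∎

The tasks of $C$ can carry much of the mass, so we have to round them. Later reweightings may change their fractional load. We therefore also construct a quadratic penalty that detects when the rounded tasks no longer fit under this load.

**Lemma 6.** *There are a set $Y\subseteq C$ and a polynomial $P'$ of degree at most two such that:*

1. *$w(Y)\ge p(C)-33\gamma W$;*
2. *$L^*(P')\le\gamma$, and $0\le L'(P')\le\Gamma$ for every solution $L'$ of any system in these variables;*
3. *every such $L'$ with $L'(P')\le1$ satisfies $d(Y,e)\le\sum_{i\in C\cap\mathcal T_e}d_iL'(x_i)$ for all $e\in E$.*

*Proof.* Assign each task of $C$ to a cut edge $e^*$ that it sees. Discard it if its demand exceeds $\sigma(e^*)$. By Lemma 4 this loses mass at most $3\gamma W$. Let $C'$ be the set of remaining tasks.

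For the tasks of $C'$ assigned to $e^*$, the ratio $d_i/w_i$ lies between $\sigma(e^*)/n$ and $\sigma(e^*)n/\varepsilon$. So we can partition $C'$ into at most $\Lambda$ *classes*, such that the tasks of a class share an edge and have their ratios in an interval $[\mu,(1+\gamma)\mu]$.

Order each class in two ways: by left endpoint, starting from the left, and by right endpoint, starting from the right. For any edge $e$, the tasks of the class that use $e$ form a prefix of one of the two orders.

Let $\tau=\gamma W/\Lambda$, so $p_i<\tau$ on $C'$. Cut each order into blocks, closing a block as soon as its mass reaches $\tau$. Call the prefixes that end with a block, including the whole class, *checkpoints*. There are at most $2(W/\tau+\Lambda)\le4\Lambda/\gamma$ checkpoints in total. Every block has mass at most $2\tau$. By monotonicity, every nonnegative vector $\nu$ satisfies

$$|\nu(Q)-p(Q)|\le\tau\text{ on all checkpoints}\ \Longrightarrow\ |\nu(Q)-p(Q)|\le3\tau\text{ on all prefixes}.\tag{4}$$

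Define

$$P'=\tau^{-2}\sum_{\text{checkpoints }Q}\big(w_Q-p(Q)\big)^2.$$

By (b), each square has value at most $\delta W^2$ under $L^*$. Hence $L^*(P')\le(4\Lambda/\gamma)\,\delta W^2/\tau^2=\gamma$. Under any solution each square has value between $0$ and $4n^2$. Since $W\ge\varepsilon/n$, part 2 follows.

Select each $i\in C'$ independently with probability $L^*(x_i)/(1+\gamma)$. Let $\nu_i=(1+\gamma)w_i$ for selected tasks and $\nu_i=0$ for the others. Then $\nu(Q)$ has mean $p(Q)$. Its variance is at most

$$2\sum_{i\in C'}w_i^2L^*(x_i)=2\sum_{i\in C'}w_i^2\big(L^*(x_i)-L^*(x_i)^2\big)+2\sum_{i\in C'}p_i^2\le4\delta W^2,$$

where we used the diagonal terms of (b) and $p_i<\delta W$. By Chebyshev's inequality, the premise of (4) fails with probability at most $4\gamma<1$. Fix a selection for which it holds.

In each order let $Q_0$ be the shortest prefix of mass at least $9\tau$, or the whole class if there is none. Remove the selected tasks in all these prefixes, and call the result $Y$. Since $p(Q_0)\le10\tau$, each order costs weight at most $13\tau$. Thus

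$$w(Y)\ge\frac{p(C')-3\Lambda\tau}{1+\gamma}-26\Lambda\tau\ge p(C')-30\gamma W,$$

which gives part 1.

For part 3, let $L'(P')\le1$. By Cauchy–Schwarz, the vector $(w_iL'(x_i))_i$ satisfies the premise of (4). Fix an edge $e$ and a class. Let $Q$ be the prefix of tasks that use $e$, and let $Q_0$ belong to the same order. If $Q\subseteq Q_0$, then $Y\cap Q=\emptyset$. Otherwise $Q$ contains $Q_0$ and $p(Q_0)\ge9\tau$, so

$$(1+\gamma)\,w(Y\cap Q)\le\nu(Q)-\nu(Q_0)\le p(Q)-3\tau\le L'(w_Q).$$

In both cases $\sum_{i\in Y\cap Q}d_i\le\mu L'(w_Q)\le\sum_{i\in Q}d_iL'(x_i)$. Summing over the classes proves part 3. ∎

### 3.2 The Recursion

We keep track of two capacity vectors. The capacities $u$ are constraints of the Lasserre solution. The smaller capacities $v$ also account for the tasks rounded so far, and they are guaranteed only while the accumulated penalty is small.

**Lemma 7.** *Let $0\le k\le h$. Let $(A,E,u)$ be a subinstance with $|A|<2^k$, let $W=4\,\mathrm{OPT}(A,E,u)$, and let $L$ be a solution of level $t+kD$ for it. Let $0\le v\le u$. Let $P$ be a polynomial of degree at most two whose value lies in $[0,(h-k)\Gamma]$ under all solutions of all systems. Suppose that every reweighting $L'$ of $L$ satisfies*

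$$L'(P)\le1\quad\Longrightarrow\quad\sum_{i\in A\cap\mathcal T_e}d_iL'(x_i)\le v_e\ \text{ for all }e\in E.\tag{5}$$

*Then $L(w_A)\le\mathrm{OPT}(A,E,v)+W\big(L(P)+40k\gamma\big)$.*

*Proof.* We use induction on $k$. By the choice of $t$, every solution of level $t$ gives $w_A$ a value of at most $W$. This settles the case $W=0$, and in particular $k=0$.

Put $f=w_A-WP$. We must show $L(f)\le\mathrm{OPT}(A,E,v)+40k\gamma W$, so assume $L(f)\ge0$. Theorem 1 gives a reweighting $L^*$ of level $t+(k-1)D$ as in Section 3.1, with $L(f)\le L^*(f)+\delta W$. If $L^*(P)>1$, then $L^*(f)<0$ and we are done. Otherwise apply Lemmas 4, 5 and 6, and define

$$u'_e=u_e-d(F,e),\qquad v'_e=v_e-d(F,e)-d(Y,e).$$

Applying (5) and Lemma 6 to $L^*$ shows that $0\le v'\le u'$ on all of $E$. For $j=1,2,3$ let $W_j=4\,\mathrm{OPT}(A_j,E_j,u')$.

*Combining solutions.* Let $S_j$ be feasible for $(A_j,E_j,v')$, for $j=1,2,3$. We claim that

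$$S=(F\setminus Z)\cup Y\cup A_0\cup S_1\cup S_2\cup S_3$$

is feasible for $(A,E,v)$. Consider an edge $e$. The tasks of $A_0\cup S_1\cup S_2\cup S_3$ that see $e$ all belong to one $S_j$ with $e\in E_j$, so their demand is at most $v'_e$. Those that use $e$ without seeing it have demand at most $\sigma(e)\le d(Z,e)$. Hence $d(S,e)\le v_e$.

In the same way, a union of feasible sets for the three subinstances $(A_j,E_j,u')$ has load at most $u'_e+\sigma(e)\le u_e$ on each edge. Therefore $W_1+W_2+W_3\le W$.

*Applying the induction hypothesis.* By Lemma 1, $L^*$ is a solution of level $t+(k-1)D$ for $(A_j,E_j,u')$. Let $L'$ be a reweighting of $L^*$ with $L'(P+P')\le1$. Its fractional load respects $v$ by (5). Of this load, the fixed tasks contribute $d(F,e)$, and the tasks of $C$ contribute at least $d(Y,e)$ by Lemma 6. So the fractional load of $A_j$ respects $v'$.

The induction hypothesis thus applies with penalty $P+P'$ and capacities $v'$. It gives

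$$p(A_j)\le\mathrm{OPT}(A_j,E_j,v')+W_j\big(L^*(P)+\gamma+40(k-1)\gamma\big).$$

Choose the sets $S_j$ optimally. We have $p(F)\le w(F\setminus Z)+2\gamma W$, $p(C)\le w(Y)+33\gamma W$ and $p(A_0)\le w(A_0)$. Adding up,

$$L^*(f)=p(A)-WL^*(P)\le w(S)+\big(36+40(k-1)\big)\gamma W.$$

Since $\delta\le\gamma$, the lemma follows. ∎

**Theorem 2.** *There is an absolute constant $c$ such that, for $n\ge2$ and $0<\varepsilon\le1/2$, level $\lceil(\log_2n/\varepsilon)^c\rceil$ of the Lasserre hierarchy for $\mathrm{LP}_{\mathrm{UFPP}}$ has integrality gap at most $1+\varepsilon$ on every instance with $n$ tasks.*

*Proof.* Let $t$ be as above and let $L$ have level $t+hD$. By Lemma 1 we may delete the tasks that are infeasible on their own. If a positive weight remains, scale the largest one to 1, so that $\mathrm{OPT}\ge1$. Deleting the tasks of weight below $\varepsilon/n$ lowers the value of $L$ by at most $\varepsilon\,\mathrm{OPT}$.

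Lemma 7 with $k=h$, $v=u$ and $P=0$ bounds the remaining value by $(1+160h\gamma)\mathrm{OPT}=(1+\varepsilon)\mathrm{OPT}$. So Lemma 3 applies with $\alpha=1+2\varepsilon$ and $\Delta=(\log n/\varepsilon)^{O(1)}$. Finally, replace $\varepsilon$ by $\varepsilon/2$. ∎

## 4 Integrality Gap 1+ε for Independent Sets

The *edge LP* of a graph $G=(V,E)$ has a constraint $x_i+x_j\le1$ for each $ij\in E$. Every solution of level at least one has $L(x_ix_j)=0$ on edges, because $-L(x_ix_j)=L(x_i^2(1-x_i-x_j))\ge0$.

Two vertex sets *touch* if they intersect or are joined by an edge. A graph $H$ is an *induced minor* of $G$ if there are disjoint connected sets $X_a\subseteq V$, one for each vertex $a$ of $H$, such that two of them touch exactly when the corresponding vertices are adjacent. Intersection graphs of rectangles, and of curves in the plane, exclude the graph obtained from $K_5$ by subdividing each edge once.

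We use the following theorem of Korhonen and Lokshtanov. It generalizes a result of Lee [19].

**Lemma 8 ([17]).** *For every graph $H$ there is a constant $c_H$ such that the following holds. Every graph with $m$ edges and without $H$ as an induced minor has a set of at most $c_H\sqrt{m+1}$ vertices whose removal leaves components with at most two thirds of the vertices each. Such a set can be found in randomized polynomial time.*

To apply it to masses, we replace vertices by cliques. A *blow-up* of $G$ has a nonempty clique of copies for each vertex, and copies of distinct vertices are adjacent exactly when these vertices are.

**Lemma 9.** *Let $H'$ arise from $H$ by subdividing each edge once. If $G$ excludes $H$ as an induced minor, then every blow-up of $G$ excludes $H'$ as an induced minor.*

*Proof.* Suppose a blow-up has sets representing $H'$, and project them to $G$. We get connected sets $X_a$ for the vertices of $H$ and $X_{ab}$ for its edges. Two projections touch exactly when the original sets touch. So $X_{ab}$ touches $X_a$ and $X_b$, and there are no other touching pairs.

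For each edge $ab$, take a shortest path from $X_a$ to $X_b$ inside $X_a\cup X_{ab}\cup X_b$. Its interior lies in $X_{ab}\setminus(X_a\cup X_b)$. Add this interior to one of $X_a,X_b$. The resulting sets represent $H$ as an induced minor of $G$. ∎

Fix $H$, $n\ge2$, $0<\gamma\le1$, and a level $t\ge1$ that has gap at most 4 on all graphs with at most $n$ vertices that exclude $H$. Let $G$ be such a graph, and let $\mathrm{OPT}(A)$ denote the optimum of $G[A]$. Put $\beta=\gamma/100$, and choose $\delta=\Theta_H(\gamma^2)$ with $\delta+c_{H'}\sqrt{5\delta}\le\beta$. Let $D$ be given by Theorem 1 for this $\delta$ and $N=n+1$.

**Lemma 10.** *Let $w\ge0$, $A\subseteq V$, $\theta>0$ and $k\ge0$. If $L$ has level $t+kD$ and $L(w_A)\le(4/3)^k\theta$, then $G[A]$ has an independent set of weight at least $L(w_A)-k\gamma\,\mathrm{OPT}(A)-\theta|A|$.*

*Proof.* We use induction on $k$. If $k=0$ or $\mathrm{OPT}(A)=0$, take the empty set. Otherwise let $W\le5\,\mathrm{OPT}(A)$ be an upper bound on the value of $w_A$ at level $t$. Apply Theorem 1 with the weights outside $A$ set to zero, with $f=w_A$, and with the singletons as $\mathcal R$.

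We obtain $L^*$ of level $t+(k-1)D$, whose masses satisfy $p(A)\ge L(w_A)-\delta W$. If $p(A)\le12\beta W$, then $L(w_A)\le\gamma\,\mathrm{OPT}(A)$ and the empty set suffices. So assume $p(A)>12\beta W$.

The set $F$ of fixed vertices of $A$ is independent, and its neighbors have mass zero. Let $A'$ be $A$ without $F$ and these neighbors. If $A'=\emptyset$, take $F$. Otherwise, (b) and (c) give

$$\sum_{i\in A'}p_i^2+\sum_{ij\in E(G[A'])}p_ip_j\le2\delta W^2.$$

Put $\eta=\delta W/n$, and blow up $G[A']$ with $\lfloor p_i/\eta\rfloor+1$ copies of each vertex $i$. The number $m$ of edges of the blow-up satisfies

$$\eta^2(m+1)\le2\delta W^2+2n\eta W+n^2\eta^2\le5\delta W^2.$$

By Lemmas 8 and 9 it has a separator $S'$ with $\eta|S'|\le c_{H'}\sqrt{5\delta}\,W$.

Let $S$ be the set of vertices all of whose copies lie in $S'$. Then $p(S)\le\eta|S'|\le\beta W$. For each component $J$ of $G[A'\setminus S]$, the copies of its vertices outside $S'$ form a connected set. Hence

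$$p(J)\le\tfrac23\big(p(A)+\delta W\big)+\eta|S'|\le\tfrac23p(A)+\beta W\le\tfrac34p(A).$$

The reweighting may have increased the value, so let $\alpha=\min(1,L(w_A)/p(A))$. Then $\alpha p(J)\le(4/3)^{k-1}\theta$. Apply the induction hypothesis to each $J$ with the solution $L^*$ and the weights $\alpha w$. Let $I$ be the union of $F$ and the resulting sets. It is independent. Since $\sum_J\mathrm{OPT}(J)\le\mathrm{OPT}(A)$,

$$w(I)\ge\alpha w(I)\ge\alpha p(A)-\beta W-(k-1)\gamma\,\mathrm{OPT}(A)-\theta|A|.$$

Finally, $\alpha p(A)\ge L(w_A)-\delta W$ and $(\beta+\delta)W\le\gamma\,\mathrm{OPT}(A)$. ∎

**Theorem 3.** *Fix a graph $H$, and let $n\ge2$ and $0<\varepsilon\le1/2$. On $n$-vertex graphs without $H$ as an induced minor, level $O_H((\log n/\varepsilon)^{O(1)})$ of the Lasserre hierarchy for the edge LP has integrality gap at most $1+\varepsilon$, for all nonnegative weights. Maximum weight independent set has a randomized QPTAS on these graphs.*

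*Proof.* Assume $\mathrm{OPT}>0$. Put $k=\lceil\log_{4/3}(4n/\varepsilon)\rceil$, $\gamma=\varepsilon/k$ and $\theta=\varepsilon\,\mathrm{OPT}/n$. A solution $L$ of level $t+kD$ has value at most $4\,\mathrm{OPT}\le(4/3)^k\theta$. Lemma 10 gives an independent set of weight at least $L(w_V)-2\varepsilon\,\mathrm{OPT}$. So this level has gap at most $1+2\varepsilon$, and the first claim follows from Lemma 3 after rescaling $\varepsilon$.

For the algorithm, take a level $t$ provided by the first claim and follow the proof of Lemma 10 to depth $k$. The numbers $\theta$ and $\alpha$ are needed only in the analysis, because the procedure is invariant under scaling the weights. There are at most $n(k+1)$ recursive calls. Each needs the following ingredients.

*Solving the relaxation.* Consider a level $s$. All monomials containing an edge vanish, and given this, the edge constraints follow from $L(q^2)\ge0$. What remains is that the moment matrix indexed by the independent sets of size at most $s+1$ be positive semidefinite. Its entries lie in $[-1,1]$.

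The uniform distribution on these sets gives a moment matrix with least eigenvalue at least $n^{-O(s)}$, since their inclusion matrix has an inverse with entries in $\{0,\pm1\}$. So the ellipsoid method [15] finds a feasible, nearly optimal rational solution in time $n^{O(s)}$, up to polynomial factors. This provides the initial $L$, of value at least $(1-\varepsilon)\mathrm{OPT}$, and the number $W$ in each call.

*Guessing.* The proof of Theorem 1 uses only outcomes of at most $K+1$ sampling steps at a time. There are $n^{O(K)}$ of them, so we can enumerate them and test (a)–(c). We evaluate $\Psi$ to within $\xi/8$ and move when the estimated gain exceeds $3\xi/4$. Each move then gains more than $\xi/2$, and no gain above $\xi$ is missed. Doubling $D$ pays for the additional moves.

*Separating.* Each blow-up has at most $n+n/\delta$ vertices, and Lemma 8 finds its separator. The output can be checked, so the failure probability can be made small by repetition.

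The algorithm returns an independent set of weight at least $(1-3\varepsilon)\mathrm{OPT}$. Its running time is $2^{O_H((\log n/\varepsilon)^{O(1)})}$ times a polynomial in the input length. ∎
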